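\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}
\title{Global Velocity-free Attitude Synchronization Using Vector Measurements: A Hybrid Scheme for Uniformly Rooted Digraphs with Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers leaderless and leader--follower attitude synchronization of rigid bodies that measure two inertial directions, have no angular-velocity sensor, and transmit nothing but these measurements. Afshari, Boughellaba and Tayebi solved the problem almost globally on a fixed undirected tree. We give a deterministic, hybrid, time-varying law that reaches a common constant attitude from every initial condition, at an exponential rate and without unwinding. The network may be directed, switching and subject to bounded delays, provided that one fixed agent is a root of the union graph over every time window of some length. The law assumes exact measurements and local clocks of equal rate. It uses distinct agent labels, which are unnecessary if the graph is fixed or the union graphs are strongly connected. It needs no information on the inertias, the inertial directions, the network size, the window or the delays, and it meets any prescribed torque bound. If the root may change with time, then no deterministic law synchronizes three agents both stably and uniformly, whereas a randomized version of our law converges with probability one.
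\end{abstract}

\section{Introduction}
Spacecraft formations and teams of aerial vehicles often have to align their orientations by local communication. The final attitude is left free in the leaderless problem and is known to a designated agent in the leader--follower problem. In both, the topology of $SO(3)$ is an obstacle. It rules out global stabilization by continuous time-invariant feedback and exposes quaternion designs to unwinding~\cite{bhat}. On graphs with cycles, it also lets gradient couplings get trapped in twisted configurations~\cite{markdahl}.

Sensing is a second constraint. The auxiliary system of~\cite{tayebi08} supplies damping without gyroscopes and was brought to networks in~\cite{abd09}. The velocity-free schemes of~\cite{abd12} use virtual systems to treat time-varying delays on undirected graphs and constant delays on directed graphs. Hybrid feedback gives global synchronization on undirected trees~\cite{mayhew12}, also without velocity measurements~\cite{bough25,lin26}; see~\cite{huang} for a hybrid finite-time design. Directed or switching graphs are studied in~\cite{thunberg,zhang,lu}, and almost global tracking of a moving leader over undirected acyclic graphs in~\cite{li26}. All these schemes take attitudes as their inputs. For kinematic agents, cycles can also be handled by transmitting auxiliary variables~\cite{sarlette} or by random gossip~\cite{circle}.

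Vector measurements were fed back directly for velocity-free stabilization of one body in~\cite{tayebi13,benziane,berkane}, and for synchronization with gyroscopes in~\cite{boughvec}. The work closest to ours is that of Afshari, Boughellaba and Tayebi~\cite{afshari}. Their continuous velocity-free laws exchange only vector measurements and are almost globally asymptotically stabilizing on a fixed undirected tree. They leave open delays, directed and switching topologies, and time-varying references.

In this paper, we keep the sensors and the messages of~\cite{afshari} and obtain the following results.
\begin{enumerate}
\item The tree is replaced by a switching digraph with a fixed root and unknown bounded delays, and convergence becomes global with an exponential rate (Theorems~\ref{th:main} and~\ref{th:lf}). Among fixed digraphs, the leaderless result covers exactly those on which the problem is solvable. Even for fixed undirected graphs without delay, it removes the acyclicity assumed in the global velocity-free results of~\cite{bough25,lin26}.
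\item A uniform result of this kind is impossible for deterministic laws if the root may move (Proposition~\ref{pr:imp}). Randomization restores convergence (Theorem~\ref{th:rand}).
\item If bounds on the inertias and the network parameters are known, the law can be made periodic. It then follows a time-varying reference up to an error proportional to the reference speed (Theorem~\ref{th:per}).
\end{enumerate}
The price is that our law is discontinuous and uses equal-rate clocks. General switching graphs also require agent labels, which are never transmitted.

Each agent regulates itself to a stored measurement, which it occasionally replaces by one received from a neighbor. Nothing is averaged, so cycles cause no twisting. The regulator combines the switched potentials of Lee~\cite{lee}, an instance of synergistic feedback~\cite{mayhew13}, with linear filtering of the measurements as in~\cite{benziane}. Copying a neighbor is the idea behind directed gossip~\cite{circle}. Our deterministic choice of what to copy builds on max-consensus~\cite{cortes} and is related to the MinMax algorithms of~\cite{minmax}, which transmit additional data. The contribution is a selection rule and a schedule that work when agents see only each other's physical outputs, together with the global analysis of the resulting loop.

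\section{Preliminaries}
\subsection{Communication Graph}
Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$. In a digraph on $\mathcal V$, an edge $(j,i)$ makes $j$ an in-neighbor of $i$. A \emph{root} is a vertex from which every vertex can be reached along a directed path. A root remains a root when the edges entering it are deleted.

A \emph{message} $(j,i,t,t')$ leaves agent $j$ at time $t\ge0$ and reaches agent $i\neq j$ at time $t'\ge t$. A \emph{communication pattern} is a set of messages of which finitely many leave in each bounded interval. The union graph $\mathcal G[t,t+T]$ contains $(j,i)$ if some message from $j$ to $i$ leaves during $[t,t+T]$. Lost transmissions are simply absent from the pattern, and messages may arrive out of order. Permanent links, as in~\cite{afshari}, fit this model by sampling.

\subsection{Notations and Attitude Representation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $e_1,\dots,e_6$ for the standard basis of $\mathbb R^6$. For $x_1,\dots,x_N\in\mathbb R^6$, let $\operatorname{diam}(x):=\max_{i,j}\|x_i-x_j\|_\infty$. The matrix $x^\times$ is defined by $x^\times y=x\times y$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cf\le g\le Cf$.

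Attitudes are rotation matrices. Let $\mathcal B\subset\mathbb R^6$ be the set of orthonormal pairs $b=(b^1,b^2)$ of vectors in $\mathbb R^3$. For a fixed $(a_1,a_2)\in\mathcal B$, the map $R\mapsto(R^\top a_1,R^\top a_2)$ is a diffeomorphism from $SO(3)$ onto $\mathcal B$. By compactness, it distorts distances by at most a constant factor.

\section{Problem Formulation}
\subsection{Rigid-Body Dynamics and Vector Measurements}
Agent $i\in\mathcal V$ obeys
\begin{equation}\label{eq:body}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i,
\end{equation}
where $R_i\in SO(3)$, $\omega_i$ is the body angular velocity and $\tau_i$ is the torque. The constant inertia $J_i$ is symmetric and unknown, with eigenvalues in an interval $[\underline J,\overline J]\subset(0,\infty)$ that is also unknown.

\begin{assumption}\label{as:vec}
Agent $i$ measures $b_i^\ell=R_i^\top a_\ell$, $\ell=1,2$, where $a_1,a_2$ are constant non-collinear unit vectors common to all agents.
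\end{assumption}
The $a_\ell$ need not be known. Replacing $b_i^1,b_i^2$ by $(b_i^1\pm b_i^2)/\|b_i^1\pm b_i^2\|$ amounts to the same operation on $a_1,a_2$ and makes them orthonormal. We therefore assume $b_i:=(b_i^1,b_i^2)\in\mathcal B$. Note that $\dot b_i^\ell=b_i^\ell\times\omega_i$. The message $(j,i,t,t')$ carries $b_j(t)$ only, with no sender name or time stamp.

\begin{assumption}\label{as:time}
For some $d\ge0$, every message has delay $t'-t\le d$, and agent $i$ has a clock that reads $t-o_i$ for a constant $o_i\in[0,d]$.
\end{assumption}

Each agent stores a positive integer \emph{label} $p_i$. Anonymous agents all have $p_i=1$.

\begin{assumption}\label{as:graph}
There are $T>0$ and a nonempty set $\mathcal R\subset\mathcal V$ whose members are roots of $\mathcal G[t,t+T]$ for all $t\ge0$. Moreover, at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item no message goes from $\mathcal V\setminus\mathcal R$ to $\mathcal R$;
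\item some $r\in\mathcal R$ shares its label with no other agent.
\end{enumerate}
\end{assumption}
Set $L_*:=N-1$ in case (a), and $L_*:=\max\{N-1,p_r\}$ otherwise. Case (a) needs no labels. It covers every fixed digraph with a root, by taking for $\mathcal R$ the set of all roots. It also covers strongly connected union graphs, by taking $\mathcal R=\mathcal V$. The trees of~\cite{afshari} are thus included. If $p_i=i$, then (b) is automatic, $L_*\le N$, and Assumption~\ref{as:graph} is the uniform connectivity condition of linear consensus theory~\cite{moreau}. The agents do not know $N$, $T$, $d$ or $\mathcal R$.

\medskip
\noindent\textbf{Problem 1 (Leaderless synchronization):}
Find torques, computed from local and received vector measurements, such that every synchronized rest state is a stable equilibrium and, from every initial condition, all $R_i$ tend to a common constant and all $\omega_i$ tend to zero.

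\medskip
\noindent\textbf{Problem 2 (Leader--follower synchronization):}
Agent~1 alone knows $b_d=(R_d^\top a_1,R_d^\top a_2)$. Find such torques for which rest at $R_d$ is globally asymptotically stable.

\medskip
The stability requirement in Problem~1 forbids steering all agents to a preprogrammed attitude. It also makes a root necessary on a fixed digraph. Indeed, a digraph without a root has two disjoint nonempty groups of agents that no edge enters. If they start in different synchronized rest states, neither group ever moves.

\section{Preliminary Results}
This section treats the regulation of one body and the selection rule separately. The index $i$ is dropped in the first part. Constants in this section depend only on the gains and on $\underline J,\overline J$.

For a \emph{set-point} $s\in\mathcal B$, put $s^3:=s^1\times s^2$. For each \emph{mode} $\nu\in\{0,1,2\}$, define
\begin{equation*}
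U_\nu(b,s):=\kappa_\nu-\sum_{\ell=1}^2 v_\nu^\ell\cdot b^\ell,\quad
g_\nu(b,s):=\sum_{\ell=1}^2 v_\nu^\ell\times b^\ell,
\end{equation*}
where, following the construction of~\cite{lee},
\begin{align*}
(\kappa_0,v_0^1,v_0^2)&=(3,\ s^1,\ 2s^2),\\
(\kappa_1,v_1^1,v_1^2)&=(7/2,\ s^3/4,\ 2s^2),\\
(\kappa_2,v_2^1,v_2^2)&=(4,\ s^1,\ s^3/2).
\end{align*}
One has $0\le U_\nu\le6$ and $\|g_\nu\|\le3$. For constant $s$, one also has $\dot U_\nu=-\omega^\top g_\nu$ and $\|\dot g_\nu\|\le3\|\omega\|$. Let $\mathcal F$ be the compact set of triples $(b,s,\nu)$ with $U_\nu-\min_{\nu'}U_{\nu'}\le1/8$.

\begin{lemma}\label{lm:pot}
On $\mathcal F$, one has $U_\nu\asymp\|g_\nu\|^2\asymp\|b-s\|^2$.
\end{lemma}
\begin{proof}
Write $v_\nu^\ell=c_\ell u^\ell$, with $(u^1,u^2)\in\mathcal B$ and distinct $c_1,c_2>0$. If $g_\nu=0$, then $M:=\sum_\ell c_\ell u^\ell(b^\ell)^\top$ is symmetric. The identity $MM^\top=M^\top M$ reads $\sum_\ell c_\ell^2u^\ell(u^\ell)^\top=\sum_\ell c_\ell^2b^\ell(b^\ell)^\top$, so $b^\ell=\pm u^\ell$. Now
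\begin{align*}
U_1-U_0&=\tfrac12+s^1\cdot b^1-\tfrac14 s^3\cdot b^1,\\
U_2-U_0&=1+2s^2\cdot b^2-\tfrac12 s^3\cdot b^2.
\end{align*}
At a zero of $g_0$ other than $b=s$, either $b^1=-s^1$ or $b^2=-s^2$, and one of these differences is at most $-1/2$. At a zero of $g_\nu$ with $\nu\in\{1,2\}$, one has $b^\nu=\pm s^3$ and $U_\nu-U_0\ge1/4$. Hence $g_\nu$ vanishes on $\mathcal F$ only where $\nu=0$ and $b=s$.

Since $U_1,U_2\ge5/4$ and $U_0=\frac12\|b^1-s^1\|^2+\|b^2-s^2\|^2$, only $\nu=0$ occurs in $\mathcal F$ near $b=s$. There, write $b^\ell=\exp(\vartheta^\times)s^\ell$ with $\vartheta$ small. Then $\|b-s\|\asymp\|\vartheta\|$ and, uniformly in $s$,
\[
g_0=\big(3I_3-s^1(s^1)^\top-2s^2(s^2)^\top\big)\vartheta+O(\|\vartheta\|^2).
\]
The matrix has eigenvalues $1,2,3$, which proves the claim near $b=s$. On the compact remainder of $\mathcal F$, the three functions are continuous and positive.
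\end{proof}

Fix any gains $k_Q,k_P,k_z>0$. The regulator has a filter state $z=(z^1,z^2)$, with $z^\ell$ in the closed unit ball of $\mathbb R^3$, and is given by
\begin{subequations}\label{eq:reg}
\begin{align}
\tau&=k_Q\,g_\nu(b,s)+k_P\sum_{\ell=1}^2z^\ell\times b^\ell,\\
\dot z&=-k_z(z-b),\\
\nu^+&\in\arg\min_{\nu'}U_{\nu'}\quad\text{if }U_\nu-\min_{\nu'}U_{\nu'}\ge\tfrac18.\label{eq:mode}
\end{align}
\end{subequations}
The reset \eqref{eq:mode} is executed as soon as it is enabled, including at $t=0$ and after a change of $s$. The value of a signal at time $t$ is its value after all jumps at $t$. Thus $(b,s,\nu)\in\mathcal F$ at all times. The unit ball is invariant for $z^\ell$, so $\|\tau\|\le3k_Q+2k_P$. With $\xi:=z-b$, define
\[
V:=k_QU_\nu+\tfrac{k_P}2\|\xi\|^2+\tfrac12\omega^\top J\omega,\qquad \rho:=\sqrt{Ve^V}.
\]
Lemma~\ref{lm:pot} gives
\begin{equation}\label{eq:V}
V\asymp\|b-s\|^2+\|\xi\|^2+\|\omega\|^2,\qquad V\le\rho^2.
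\end{equation}
A bounded torque cannot reduce a large energy at a fixed exponential rate. The function $\rho$ does decay at such a rate.

\begin{lemma}\label{lm:reg}
There are $\lambda,C>0$ such that the following statements hold for \eqref{eq:body} and \eqref{eq:reg}.
\begin{enumerate}[label=(\roman*)]
\item While $s$ is constant, the solution continues to exist, has finitely many mode jumps, and satisfies $\rho(t)\le3e^{-\lambda(t-t')}\rho(t')$ for $t\ge t'$.
\item A change from $s$ to $s^+$ gives $\rho^+\le C(\rho+\|s^+-s\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $g:=g_\nu$ and $y:=\sum_\ell z^\ell\times b^\ell=\sum_\ell\xi^\ell\times b^\ell$. Between jumps, $\frac{d}{dt}\frac12\|\xi\|^2=-k_z\|\xi\|^2-\omega^\top y$, and therefore
\[
\dot V=-k_Pk_z\|\xi\|^2.
\]
Each mode jump lowers $V$ by at least $k_Q/8$. Hence the state is bounded and there are finitely many jumps.

We next make the decrease strict. With $A:=2I_3-\sum_\ell b^\ell(b^\ell)^\top\succeq I_3$, one has
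\[
\dot y=-k_zy-A\omega+\sum_\ell\xi^\ell\times(b^\ell\times\omega).
\]
Since $\|y\|\le\sqrt2\|\xi\|$ and $\|\dot\omega\|\le C(\|\omega\|^2+\|g\|+\|\xi\|)$,
\begin{align*}
\tfrac{d}{dt}(\omega^\top y)\le{}&-\|\omega\|^2\\
&+C\|\xi\|\big(\|\omega\|^2+\|\omega\|+\|g\|+\|\xi\|\big).
\end{align*}
The bounds on $g$ and $\dot g$ give
\[
\tfrac{d}{dt}(-g^\top J\omega)\le-k_Q\|g\|^2+C\|\omega\|^2+C\|g\|\|\xi\|.
\]
Let $X:=\omega^\top y-\alpha g^\top J\omega$, with $\alpha>0$ small. Then $|X|\le CV$. Young's inequality and Lemma~\ref{lm:pot} yield
\begin{align*}
\dot X&\le-c(\|\omega\|^2+\|g\|^2)+C\|\xi\|^2(1+\|\omega\|^2)\\
&\le-cV+C\|\xi\|^2(1+V).
\end{align*}
Put $W:=V+\beta X/(1+V)$. Then
\[
\dot W\le-(k_Pk_z-\beta C)\|\xi\|^2-\beta c\,\frac{V}{1+V}.
\]
Choose $\beta>0$ so small that $\beta C\le k_Pk_z$ and
\begin{equation}\label{eq:WV}
|W-V|\le\min\{V/2,\ 1/2,\ k_Q/16\}.
\end{equation}
Then $\dot W\le-2\lambda W/(1+W)$ for some $\lambda>0$, that is,
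\[
\tfrac{d}{dt}(We^W)\le-2\lambda We^W.
\]
By \eqref{eq:WV}, $W$ does not increase at mode jumps, and $We^W$ lies between $\frac12e^{-1/2}\rho^2$ and $\frac32e^{1/2}\rho^2$. The claim follows because $\sqrt{3e}<3$.

(ii) Let $\Delta:=\|s^+-s\|\le\sqrt8$. The states before and after the change lie in $\mathcal F$, so $V^+\le C(V+\Delta^2)$ by \eqref{eq:V}. Also $V^+\le V+6k_Q$. Using $e^V\le1+Ve^V$, one obtains $(\rho^+)^2\le C(V+\Delta^2)e^V\le C(\rho^2+\Delta^2)$.
\end{proof}

We turn to the selection rule. Consider points $x_1,\dots,x_N\in\mathbb R^6$, a digraph $\mathcal G$ and a number $\eta\ge0$. In a \emph{selection step} with graph $\mathcal G$ and error $\eta$, agent $i$ is offered finitely many candidates. For $j=i$ and for each in-neighbor $j$ of $i$, at least one candidate lies within $\eta$ of $x_j$ in the maximum norm. Conversely, each candidate lies within $\eta$ of one of these $x_j$. The new value of $x_i$ is one of the candidates. The step has \emph{direction} $\sigma$ if every agent picks a candidate $x$ that maximizes $\sigma^\top x$. Whatever is picked, the following property holds.

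\smallskip
\noindent(R) \emph{The range of each coordinate over the agents widens by at most $\eta$ at either end.}
\smallskip

The \emph{sweep of order $L$} is the sequence of $12L$ directions obtained from $e_1,-e_1,e_2,-e_2,\dots,e_6,-e_6$ by repeating each entry $L$ times in a row.

\begin{lemma}\label{lm:sweep}
Consider consecutive selection steps, with graphs $\mathcal G_k$ and errors $\eta_k$, whose directions form a sweep of order $L\ge N-1$. Suppose that a nonempty set $\mathcal S$ consists of roots of every $\mathcal G_k$, and that no $\mathcal G_k$ has an edge from $\mathcal V\setminus\mathcal S$ to $\mathcal S$. Then, after the sweep, $\operatorname{diam}(x)\le2\sum_k\eta_k$.
\end{lemma}
\begin{proof}
Fix a coordinate. Let $\chi_i[k]$ be its value at agent $i$ before step $k$, where $k=0$ is the first of the $2L$ steps devoted to this coordinate. Put $H_k:=\eta_0+\dots+\eta_{k-1}$. Let $m:=\max_{i\in\mathcal S}\chi_i[0]$ be attained at $r\in\mathcal S$.

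The first $L$ steps maximize the coordinate. The set $\{i:\chi_i[k]\ge m-H_k\}$ contains $r$ at $k=0$. At each of these steps it keeps its members and acquires their out-neighbors. Since $r$ is a root, it grows until it equals $\mathcal V$. Thus $\chi_i[L]\ge m-H_L$ for all $i$. Since no edge enters $\mathcal S$, property (R) applies within $\mathcal S$ and gives $\chi_r[L]\le m+H_L$.

The next $L$ steps minimize the coordinate. By the same argument, the set $\{i:\chi_i[k]\le m+H_k\}$, which contains $r$ at $k=L$, equals $\mathcal V$ at $k=2L$. By (R), both bounds persist. Hence $|\chi_i[k]-m|\le H_k$ for all $i$ and all $k\ge2L$, up to the end of the sweep.
\end{proof}
The bound does not depend on the initial points. This is what makes the results below global.

\section{Velocity-free Leaderless Attitude Synchronization}
This section solves Problem~1. Agent $i$ runs the regulator \eqref{eq:reg} with its own variables $(s_i,z_i,\nu_i)$, whose initial values are arbitrary. It remains to specify how $s_i$ changes.

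Time is divided into \emph{slots}. A \emph{block} $B(L,p)$ consists of $12L$ slots that carry the directions of the sweep of order $L$. Agents with label $p$ \emph{hold} during this block, so nobody holds when $p=0$. The schedule consists of the \emph{epochs} $n=1,2,\dots$ in turn. Epoch $n$ runs, successively for $L=1,\dots,n$, the blocks
\begin{equation}\label{eq:sched}
B(L,0),\dots,B(L,L),\quad\text{with slot length }2^n/L^4.
\end{equation}
Sharing a doubling time budget among all guesses of an unknown parameter is a familiar device from universal restart strategies~\cite{luby}.

Number all slots by $k=0,1,\dots$. Let $h_k$ and $\sigma_k$ be the length and direction of slot $k$, and put $t_k:=\sum_{l<k}h_l$. Agent $i$ follows its own clock, so its slot $k$ is $[t_k+o_i,t_{k+1}+o_i)$. Throughout this slot it uses a constant set-point $s_i[k]$, and it already uses $s_i[0]$ on $[0,o_i)$. Let $\mathcal C_i[k]$ consist of $s_i[k]$ and, unless agent $i$ holds, the measurements that reach it in the closed middle third of the slot. The update is
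\begin{equation}\label{eq:update}
s_i[k+1]\in\arg\max\{\sigma_k^\top x:\ x\in\mathcal C_i[k]\}.
\end{equation}
Only the best candidate so far has to be stored, and no attitude is computed.

For $b^*\in\mathcal B$, define
\begin{align*}
E_i(t,b^*):={}&\|b_i(t)-b^*\|+\|\omega_i(t)\|\\
&+\|s_i(t)-b_i(t)\|+\|z_i(t)-b_i(t)\|.
\end{align*}
The desired set $\Gamma$ consists of the states at which all $E_i$ vanish for a common $b^*$. The number $\delta_0:=\max_{i,j}E_i(0,b_j(0))$ measures the initial distance to $\Gamma$. Stability of this time-varying system refers to the initial time $t=0$.

\begin{theorem}\label{th:main}
Consider the agents \eqref{eq:body} under \eqref{eq:reg}, \eqref{eq:sched} and \eqref{eq:update}, with arbitrary positive gains, and let Assumptions~\ref{as:vec}--\ref{as:graph} hold. With $\lambda$ from Lemma~\ref{lm:reg}, put
\[
\mu:=\frac{\lambda}{1728\,(L_*+1)^4}.
\]
There is $K>0$, depending only on the gains and on $\underline J,\overline J,N,L_*,T,d$, such that the following statements hold for every initial condition and every way of breaking ties.
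\begin{enumerate}[label=(\roman*)]
\item The solution exists for all $t\ge0$ and has finitely many jumps in each bounded interval. Moreover, $\|\tau_i\|\le3k_Q+2k_P$.
\item There is $b_\infty\in\mathcal B$ such that, for all $i\in\mathcal V$ and $t\ge0$,
\begin{equation}\label{eq:main}
E_i(t,b_\infty)\le K\delta_0\,e^{K\delta_0^2}\,e^{-\mu t}.
\end{equation}
\item The set $\Gamma$ is globally asymptotically stable, and each of its points is a stable equilibrium. The total angle $\int_0^\infty\|\omega_i\|\,dt$ is at most $K\delta_0e^{K\delta_0^2}/\mu$, which excludes unwinding.
\end{enumerate}
\end{theorem}
The exponent $\mu$ does not depend on $T$ or $d$. We have not tried to optimize the constants.

\begin{proof}
Epoch $n$ has $4n(n+1)(n+2)$ slots, each of length at least $2^n/n^4$. Its duration is
\begin{equation}\label{eq:epoch}
12\cdot2^n\sum_{L=1}^n(L^{-2}+L^{-3})<36\cdot2^n.
\end{equation}
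In particular, $h_k\to\infty$, and $\varepsilon_k:=e^{-\lambda h_k/6}$ is summable. Item (i) follows from Lemma~\ref{lm:reg}, and item (iii) follows from (ii). To prove (ii), let $k_0$ be the least index such that $h_k\ge6(T+2d)$ for all $k\ge k_0$. From now on, $C$ may depend on the same data as $K$.

\emph{Step 1: the initial interval.} Let $\rho_i$ be the function $\rho$ of agent $i$, and define
\[
M(t):=\sup_{0\le t'\le t}\max_i\big(\rho_i(t')+\|s_i(t')-s_1(0)\|\big).
\]
By \eqref{eq:V}, $M(0)\le C\delta_0e^{C\delta_0^2}$, and every measurement taken so far lies within $CM$ of $s_1(0)$. By Lemma~\ref{lm:reg}, a set-point update therefore multiplies $M$ by at most a constant. Between updates, $M$ grows by at most a factor $3$. The number of updates up to $t_{k_0}+d$ is bounded in terms of $N,T,d$. Hence
\begin{equation}\label{eq:early}
M(t_{k_0}+d)\le C\delta_0e^{C\delta_0^2}.
\end{equation}

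\emph{Step 2: one slot.} For $k\ge k_0$, put
\[
D_k:=\operatorname{diam}(s[k]),\qquad\bar\rho_k:=\max_i\rho_i(t_k+o_i).
\]
Let $\mathcal G_k$ contain $(j,i)$ if a message from $j$ contributes to $\mathcal C_i[k]$. The departure time $t$ of such a message satisfies
\[
t_k+h_k/3-d\le t\le t_k+d+2h_k/3.
\]
Thus $t_k+o_j+h_k/6\le t<t_{k+1}+o_j$: the sender has been in its own slot $k$ for a time of at least $h_k/6$. Lemma~\ref{lm:reg}(i) and \eqref{eq:V} give
\[
\|b_j(t)-s_j[k]\|_\infty\le\eta_k:=C_0\varepsilon_k\bar\rho_k.
\]
Consequently, $s[k]\mapsto s[k+1]$ is a selection step with graph $\mathcal G_k$ and error $\eta_k$.

Next, let $t_k^*:=t_k+d+h_k/3$. A message that leaves during $[t_k^*,t_k^*+T]$ arrives during $[t_k^*,t_k+h_k/2]$. This interval lies in the middle third of every agent's slot $k$. We obtain the following property.

\smallskip
\noindent(G) \emph{The graph $\mathcal G_k$ contains every edge of $\mathcal G[t_k^*,t_k^*+T]$ that does not enter a holding agent.}
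\smallskip

By (R), $D_{k+1}\le D_k+2\eta_k$, and each set-point moves by at most $D_k+\eta_k$ in the maximum norm. The two parts of Lemma~\ref{lm:reg} then give
\[
\bar\rho_{k+1}\le C_1(D_k+\varepsilon_k\bar\rho_k).
\]
Define $Y_k:=\max\{D_k,\bar\rho_k/C_1\}$ and $\theta_k:=C_2\varepsilon_kY_k$, where $C_2:=C_1\max\{1,2C_0\}$. The constants $C_0,C_1,C_2$ depend only on the gains and on $\underline J,\overline J$. One has $2\eta_k\le\theta_k$ and
\begin{equation}\label{eq:rec}
Y_{k+1}\le D_k+\theta_k\le(1+C_2\varepsilon_k)Y_k.
\end{equation}
The product $\prod_k(1+C_2\varepsilon_k)$ is finite. Hence, for $l\ge k\ge k_0$ and all $i,j$,
\begin{align}
Y_l&\le CY_k,\label{eq:stab}\\
\|s_i[l]-s_j[k]\|_\infty&\le D_k+\sum_{m\ge k}\eta_m\le CY_k,\label{eq:cauchy}
\end{align}
where \eqref{eq:cauchy} uses (R) and \eqref{eq:stab}. Note that Steps 1 and 2 are valid whichever agents hold and whichever candidates are picked.

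\emph{Step 3: one epoch.} Call a block \emph{good} if it is $B(L_*,0)$ in case (a) of Assumption~\ref{as:graph}, or $B(L_*,p_r)$ in case (b). Consider an epoch $n\ge L_*$ that begins after slot $k_0$. It contains a good block, formed by the slots $k,\dots,k'-1$, say. By (G), Lemma~\ref{lm:sweep} applies to this block. In case (a) nobody holds, and we take $\mathcal S=\mathcal R$. In case (b) exactly $r$ holds, and we take $\mathcal S=\{r\}$. Thus $D_{k'}\le\sum_{l=k}^{k'-1}\theta_l$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:collapse}
Y_{k'+1}\le\sum_{l=k}^{k'}\theta_l.
\end{equation}
These $12L_*+1$ slots all have length at least $2^n/(L_*+1)^4$. Applying \eqref{eq:stab} before and after the block, we find
\[
Y_l\le CY_{k_0}\exp\Big(-\frac{\lambda\,2^n}{6(L_*+1)^4}\Big),\qquad l>k'.
\]
This covers every slot $l$ of epoch $n+2$. For such a slot, $t_{l+1}<288\cdot2^n$ by \eqref{eq:epoch}. Therefore
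\begin{equation}\label{eq:rate}
Y_l\le CY_{k_0}e^{-\mu t_{l+1}}.
\end{equation}
By \eqref{eq:stab}, enlarging $C$ extends \eqref{eq:rate} to the finitely many remaining $l\ge k_0$.

\emph{Step 4: conclusion.} By \eqref{eq:cauchy} and \eqref{eq:rate}, the set-points converge to a common $b_\infty\in\mathcal B$, with $\|s_i[k]-b_\infty\|\le CY_k$. At a time $t>t_{k_0}+d$, agent $i$ is in a slot $k\ge k_0$ with $t<t_{k+1}+d$, and $\rho_i(t)\le3\bar\rho_k$. Hence
\[
E_i(t,b_\infty)\le CY_k\le CY_{k_0}e^{-\mu t}.
\]
Finally, $Y_{k_0}$ and the values $E_i(t,b_\infty)$ for $t\le t_{k_0}+d$ are all at most $CM(t_{k_0}+d)$. Together with \eqref{eq:early}, this proves \eqref{eq:main}.
\end{proof}

Assumption~\ref{as:graph} asks for the same root in all windows. We now show that no deterministic law has a uniform guarantee like \eqref{eq:main} without this requirement. A law is \emph{deterministic} if an agent's torque and outgoing data are determined by its index, the time, its past measurements and the messages it has received. The agents may share a clock, know all parameters and transmit arbitrary data. The argument adapts the loop-agreement obstruction from distributed computing~\cite{loop,alistarh}.

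\begin{proposition}\label{pr:imp}
Let three bodies start at rest. Consider all patterns with delays at most $1$ for which every $\mathcal G[t,t+1]$ has a root. No deterministic law admits constants $\delta,t_f>0$ such that, for all these patterns and all $i,j$:
\begin{enumerate}[label=(\roman*)]
\item if the initial attitudes are pairwise within $\delta$, then $\|R_i(t)-R_i(0)\|\le1/4$ for all $t\ge0$;
\item for all initial attitudes, $\|R_i(t)-R_j(t)\|\le1/4$ for all $t\ge t_f$.
\end{enumerate}
\end{proposition}
On the patterns with a fixed root, Theorem~\ref{th:main} gives both properties, with $p_i=i$ and $s_i(0)=z_i(0)=b_i(0)$.

\begin{proof}
Suppose that such a law exists, with $\delta\le1/4$ and $t_f$ an integer. Let messages leave at integer times and arrive half a unit later. In each such round, choose an ordered partition of $\{1,2,3\}$, and let $i$ hear $j$ exactly when the class of $j$ does not come after that of $i$. Every member of the first class is a root, so these patterns are admissible.

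The \emph{view} of an agent is initially its index and attitude. After a round, it consists of its own previous view and the previous views of the agents it heard. By induction, the view of agent $i$ after $t_f$ rounds determines $R_i(t_f)$.

Let $\gamma$ be one full turn about a fixed axis. This loop is not contractible in $SO(3)$, and hence not in the group $GL^+(3)$ of matrices with positive determinant, which retracts onto $SO(3)$. Cut $\gamma$ into an even number of arcs of angle at most $\delta$. Assign their endpoints alternately to agents 1 and 2 as initial attitudes. Join them all to a central vertex that gives agent~3 some fixed attitude. The result is a triangulated disc whose triangles are initial conditions.

The rounds above form the iterated immediate snapshot model, for which the following is known~\cite{kozlov,hkr}. The complex whose vertices are the views after $t_f$ rounds, and whose triangles are the executions, is a subdivision of the initial complex. A vertex lies on a given original face exactly when its view contains only initial data from that face.

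Map each vertex to the corresponding $R_i(t_f)$, and extend affinely to a map $f$ from the disc to $\mathbb R^{3\times3}$. By (ii), each value of $f$ is within $1/4$ of a rotation, so $f$ maps into $GL^+(3)$.

A view on a boundary edge contains no data from agent~3. It is unchanged if agent~3 starts at the attitude of agent~1 instead. By (i), its image is within $1/4$ of an endpoint of the corresponding arc. On that edge, $f$ is therefore within $1/2$ of every point of the arc. Linear interpolation now deforms the boundary loop of $f$ into $\gamma$ inside $GL^+(3)$. So $\gamma$ is contractible, a contradiction.
\end{proof}

Random choices, in the spirit of~\cite{circle}, avoid this obstruction. Keep the slot lengths \eqref{eq:sched}, but discard the labels. In each slot, let each agent draw, uniformly and independently, one of thirteen actions: hold, or apply \eqref{eq:update} with one of the directions $\pm e_1,\dots,\pm e_6$.

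\begin{theorem}\label{th:rand}
Let Assumptions~\ref{as:vec}--\ref{as:time} hold. Fix in advance a pattern such that, for some $T>0$, every $\mathcal G[t,t+T]$ has a root. Under the randomized law, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every outcome of the draws, Theorem~\ref{th:main}(i) holds and $E_i(t,b_1(0))\le K\delta_0e^{K\delta_0^2}$ for all $i$ and $t$, with $K$ independent of the outcome and of the initial condition.
\item With probability one, for every initial condition there is $b_\infty\in\mathcal B$ such that $E_i(t,b_\infty)\to0$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Steps 1 and 2 of the proof of Theorem~\ref{th:main} still apply, and \eqref{eq:early}, \eqref{eq:stab} and \eqref{eq:cauchy} give (i).

Split the slots $k\ge k_0$ into consecutive groups of $12N(N-1)$. In each group, fix an agent $r$ and $12(N-1)$ slots for which $r$ is a root of $\mathcal G[t_k^*,t_k^*+T]$. These exist by the pigeonhole principle. Consider the event that $r$ holds throughout the group, while the other agents follow the sweep of order $N-1$ in the chosen slots and hold in the rest. These events are independent and have the same positive probability. Almost surely, infinitely many occur.

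A slot in which everyone holds changes no set-point. Lemma~\ref{lm:sweep} with $\mathcal S=\{r\}$ therefore gives \eqref{eq:collapse} for each successful group $k,\dots,k'-1$. By \eqref{eq:stab}, $Y_l\le CY_{k_0}\sum_{m\ge k}\varepsilon_m$ for all $l>k'$. Thus $Y_l\to0$, and (ii) follows from \eqref{eq:cauchy} as in Step~4.
\end{proof}

\section{Velocity-free Leader--Follower Attitude Synchronization}
This section solves Problem~2 with one change to the deterministic law. Agent~1 ignores all messages. It sets $s_1$ to the current value of $b_d$ at $t=0$ and at the end of each of its slots. The labels are arbitrary.

\begin{theorem}\label{th:lf}
Let Assumptions~\ref{as:vec}--\ref{as:time} hold and let $R_d$ be constant. Suppose that, for some $T>0$, agent~1 is a root of every $\mathcal G[t,t+T]$. Then items (i) and (ii) of Theorem~\ref{th:main} hold with $L_*=N-1$ and $b_\infty=b_d$. In particular, rest at $R_d$ is globally asymptotically stable, and there is no unwinding.
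\end{theorem}
\begin{proof}
Delete all messages addressed to agent~1. It remains a root, so Assumption~\ref{as:graph}(a) holds with $\mathcal R=\{1\}$. The closed loop is the leaderless one for this pattern, with $s_1\equiv b_d$. Theorem~\ref{th:main} applies, and its limit must be $b_d$.
\end{proof}

The slots in \eqref{eq:sched} grow because nothing is known about the system. As a consequence, a late disturbance is corrected slowly. This can be avoided when bounds are available. The \emph{periodic schedule} with parameters $(L,h)$ repeats $B(L,0),\dots,B(L,L)$ forever, with all slots of length $h$.

\begin{theorem}\label{th:per}
Assume the hypotheses of Theorem~\ref{th:main} or Theorem~\ref{th:lf}, and let $L\ge L_*$. There is $h_*$, depending only on the gains and on $\underline J,\overline J,L,T,d$, such that the periodic schedule with any $h\ge h_*$ has the following properties.
\begin{enumerate}[label=(\roman*)]
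\item The conclusions of the respective theorem hold for some $K,\mu>0$ that also depend on $L$ and $h$.
\item In the leader--follower case, suppose instead that $\dot R_d=R_d\omega_d^\times$ with $\|\omega_d(t)\|\le\bar\omega$. Then, from every initial condition,
\[
\limsup_{t\to\infty}E_i(t,b_d(t))\le K\bar\omega,\qquad i\in\mathcal V.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\bar\omega=0$ for item (i). Take $h\ge6(T+2d)$, so that $k_0=0$, and let $\varepsilon:=e^{-\lambda h/6}$. A leader's update moves $s_1$ by at most $2h\bar\omega$ in the maximum norm. We regard its new value as its only candidate. Each slot is then a selection step with error $\eta_k=C_0\varepsilon\bar\rho_k+2h\bar\omega$. After enlarging $C_1$ and $C_2$ independently of $h$, Step~2 of the proof of Theorem~\ref{th:main} gives
\[
2\eta_k\le\theta_k,\quad Y_{k+1}\le D_k+\theta_k,\quad\theta_k:=C_2(\varepsilon Y_k+h\bar\omega).
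\]

Let $P:=24L(L+1)+1$ and $S_k:=\sum_{l=k}^{k+P-1}\theta_l$. Since $Y_{l+1}\le Y_l+\theta_l$, one has $Y_l\le Y_k+S_k$ for $k\le l\le k+P$. Any $P-1$ consecutive slots contain a whole good block, now of order $L$. Hence \eqref{eq:collapse} gives
\[
Y_{k+P}\le S_k\le PC_2\big(\varepsilon(Y_k+S_k)+h\bar\omega\big).
\]
Choose $h_*\ge6(T+2d)$ such that $PC_2e^{-\lambda h_*/6}\le1/3$. Then
\[
Y_{k+P}\le S_k\le\tfrac12Y_k+\tfrac32PC_2h\bar\omega.
\]
If $\bar\omega=0$, it follows that $Y_l\le C2^{-(l-k)/P}Y_k$ for all $l\ge k$. This restores \eqref{eq:cauchy}, and Steps 1 and 4 prove (i). In general, $\limsup_kY_k\le Ch\bar\omega$. During slot $k$ of agent $i$,
\[
E_i(t,b_d(t))\le CY_k+\|s_1[k]-b_d(t)\|\le C(Y_k+h\bar\omega),
\]
which proves (ii).
\end{proof}

\section{An Analytical Example}
We compare the two designs on an undirected ring of $N\ge10$ agents without delay. The following winding argument, of the kind used in~\cite{markdahl}, shows that the leaderless law of~\cite{afshari} fails there for all gains. A different law is therefore needed to go beyond trees.

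In the notation of~\cite{afshari}, $Q_i$ is the unit quaternion of agent $i$, and $\tilde q_k,\tilde p_i$ are the vector parts of the edge errors and the auxiliary errors. The function
\begin{align*}
\bar V={}&2k_Q\sum_k\tilde q_k^\top W_\rho\tilde q_k+2k_P\sum_i\tilde p_i^\top W_\gamma\tilde p_i\\
&+\tfrac12\sum_i\omega_i^\top J_i\omega_i,
\end{align*}
with $W_\rho,W_\gamma\succ0$, is nonincreasing by \cite[Eq.~(29)]{afshari}. That computation is valid on every undirected graph.

Let $u$ be a unit eigenvector of $W_\rho$ for its least eigenvalue $w$. Start agent $i$ at rest, rotated by $2\pi i/N$ about $u$, with zero auxiliary error. Since $\pi^2<10$,
\[
\bar V(0)=2k_Qw\,N\sin^2(\pi/N)<2k_Qw.
\]
With $Q_{N+1}:=Q_1$, the product $\prod_iQ_i^\top Q_{i+1}$ starts at $-\cos^N(\pi/N)$. It equals $1$ at every synchronized state. It cannot pass through zero, because a vanishing factor means $\|\tilde q_k\|=1$ on that edge, and then $\bar V\ge2k_Qw$. Both initial inequalities are strict, so synchronization fails on an open set of initial conditions.

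The same ring satisfies Assumption~\ref{as:graph}(a). By Theorem~\ref{th:main}, our law synchronizes it from every initial condition, with anonymous agents. This remains true if the links are one-way and have bounded delays, and each delivers only one message in every window of length $T$.

\section{Conclusion}
Two vector measurements per agent, exchanged without further data, suffice for global velocity-free attitude synchronization with bounded torque over switching digraphs with a fixed root and bounded delays. The hybrid law converges exponentially with no knowledge of the bodies or the network. It relies on equal-rate clocks and, for general switching, on a uniquely labeled root. Moving roots exclude a uniform deterministic guarantee but can be handled by randomization. Measurement noise, clock drift and exact tracking of a time-varying reference are not treated here.

\begin{thebibliography}{99}
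\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol.~39, 2000.
\bibitem{markdahl} J. Markdahl, ``A geometric obstruction to almost global synchronization on Riemannian manifolds,'' arXiv:1808.00862.
\bibitem{tayebi08} A. Tayebi, ``Unit quaternion-based output feedback for the attitude tracking problem,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{abd09} A. Abdessameud and A. Tayebi, ``Attitude synchronization of a group of spacecraft without velocity measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{abd12} A. Abdessameud, A. Tayebi, and I. G. Polushin, ``Attitude synchronization of multiple rigid bodies with communication delays,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{mayhew12} C. G. Mayhew, R. G. Sanfelice, J. Sheng, M. Arcak, and A. R. Teel, ``Quaternion-based hybrid feedback for robust global attitude synchronization,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
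\bibitem{bough25} M. Boughellaba, S. Berkane, and A. Tayebi, ``Global attitude synchronization for heterogeneous multi-agent systems on SO(3),'' arXiv:2501.11188.
\bibitem{lin26} F. Lin, M. Wang, H. Su, Z. Zeng, and A. Tayebi, ``Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3),'' arXiv:2611.12851.
\bibitem{huang} Y. Huang and Z. Meng, ``Global finite-time distributed attitude synchronization and tracking control of multiple rigid bodies without velocity measurements,'' \emph{Automatica}, vol.~132, 2021.
\bibitem{thunberg} J. Thunberg, W. Song, E. Montijano, Y. Hong, and X. Hu, ``Distributed attitude synchronization control of multi-agent systems with switching topologies,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{zhang} F. Zhang \emph{et al.}, ``Global attitude synchronization of networked rigid bodies under directed topologies,'' arXiv:2203.16396.
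\bibitem{lu} M. Lu and L. Liu, ``Leader-following attitude consensus of multiple rigid spacecraft systems under switching networks,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{li26} Y. Li, J.-e Feng, and A. Tayebi, ``Leader-follower attitude synchronization of rigid-body systems on SO(3),'' arXiv:2609.25580.
\bibitem{sarlette} A. Sarlette and R. Sepulchre, ``Consensus optimization on manifolds,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.
\bibitem{circle} A. Sarlette and R. Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408.
\bibitem{tayebi13} A. Tayebi, A. Roberts, and A. Benallegue, ``Inertial vector measurements based velocity-free attitude stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{benziane} L. Benziane, A. Benallegue, Y. Chitour, and A. Tayebi, ``Velocity-free attitude stabilization with inertial vector measurements,'' \emph{Int. J. Robust Nonlinear Control}, vol.~26, 2016.
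\bibitem{berkane} S. Berkane and A. Tayebi, ``Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{boughvec} M. Boughellaba \emph{et al.}, ``Attitude synchronization on SO(3) for heterogeneous multi-agent systems using vector measurements,'' arXiv:2503.22870.
\bibitem{afshari} M. Afshari, M. Boughellaba, and A. Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752.
\bibitem{lee} T. Lee, ``Global exponential attitude tracking controls on SO(3),'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{mayhew13} C. G. Mayhew and A. R. Teel, ``Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3),'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{cortes} J. Cort\'es, ``Distributed algorithms for reaching consensus on general functions,'' \emph{Automatica}, vol.~44, 2008.
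\bibitem{minmax} B. Charron-Bost and S. Moran, ``MinMax algorithms for stabilizing consensus,'' arXiv:1906.09073.
\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.
\bibitem{luby} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inform. Process. Lett.}, vol.~47, 1993.
\bibitem{loop} M. Herlihy and S. Rajsbaum, ``A classification of wait-free loop agreement tasks,'' \emph{Theoret. Comput. Sci.}, vol.~291, 2003.
\bibitem{alistarh} D. Alistarh, F. Ellen, and J. Rybicki, ``Wait-free approximate agreement on graphs,'' arXiv:2103.08949.
\bibitem{kozlov} D. N. Kozlov, ``Chromatic subdivision of a simplicial complex,'' \emph{Homology Homotopy Appl.}, vol.~14, 2012.
\bibitem{hkr} M. Herlihy, D. Kozlov, and S. Rajsbaum, \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann, 2014.
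\end{thebibliography}
\end{document}
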